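# A Short Proof of the Candidate Theorem for Bi-Objective Distance Tariff Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the revenue-passenger model of Schiewe, Schöbel and Urban, demand groups travel on fixed paths and use public transport if they are willing to pay the fare. For affine distance tariffs with non-negative parameters, these authors showed that three types of tariffs generate the whole Pareto front, which can therefore be computed in cubic time. We give a short, self-contained proof in full generality. It maximizes one piecewise affine function on an interval, and the three types of tariffs are the left endpoint, the right endpoint and the breakpoints. As a supplement, we show that $\mathcal O(n^2\log n)$ arithmetic operations and comparisons suffice for $n$ demand groups, and that the front can have $\Omega(n^2)$ points.

**Keywords and phrases** Public transport, distance tariff, bi-objective optimization, finite dominating set

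## 1 Introduction

A higher fare earns more from each passenger who stays, but it drives others away. An operator who values both income and ridership therefore wants to know all best compromises between the two. Schiewe, Schöbel and Urban [6] model this question with demand groups, each of which accepts fares up to its own limit.

Their main result concerns affine distance tariffs, which charge $f+p\cdot l$ for a journey of length $l$, where $f,p\ge 0$. Every non-dominated point is attained by a tariff that charges two groups exactly their limit, or that charges one group exactly its limit and has $p=0$ or $f=0$ [6, Theorem 11]. Enumerating these tariffs gives the Pareto front in cubic time [6, Theorem 13]. This paper gives a simpler proof of both statements.

**Related Literature.** The proof in [6] first shifts the fare line until it touches a demand point. It then rotates the line about this point in both directions, using two auxiliary optimization problems. It splits the demand into shorter and longer journeys, estimates both changes in revenue, and ends with a case distinction. Tariff optimization is also treated in the thesis [8], but our comparison is with the proof as printed in [6].

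A second method is known for related single-objective problems. To minimize the deviation from reference prices, Schöbel and Urban [7, Theorem 9] divide the parameter plane into cells, apply the fundamental theorem of linear programming in each cell, and classify the extreme points. In the pricing literature, it is standard that fixing the set of buyers turns revenue maximization into a linear program; for affine prices, see Grigoriev, van Loon, Uetz and Vredeveld [4]. Algorithms for revenue-maximizing two-part tariffs are given in [1, 2].

We borrow the idea of fixing the buyers. We combine it with the classical elimination of a variable by a lower envelope, as used by Dyer [3] and Megiddo [5] for two-variable linear programs. The lines forming the envelope are the dual lines of the demand points, which also appear in [7].

**Contribution.** We keep the passengers of a given tariff and, for each price per kilometer, charge the highest base amount that all of them accept. This leaves a function of one variable, and the theorem follows because an affine function on a segment is largest at an end.

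Compared with [6], no preliminary lemma, rotation or computation of revenue differences is needed. Compared with an adaptation of the cell method, we need no arrangement of lines and no theory of extreme points. We also need not treat the jumps of the objectives at cell boundaries or exclude the extreme point $f=p=0$. The argument applies to every tariff, efficient or not, so the correctness of the algorithm follows at once.

The proof of the main result uses only Sections 2 and 4. Section 3 recalls the flat case, and Section 5 contains the two supplementary bounds.

## 2 Problem Formulation

We number the demand groups of all origin-destination (OD) pairs consecutively by $[n]:=\{1,\dots,n\}$, where $n\ge1$. In the notation of [6], $n=\sum_{d\in D}G_d$. Group $i$ consists of $t_i\in\mathbb N_{\ge1}$ people, has willingness to pay $w_i\ge0$, and travels a given distance $l_i\ge0$ that depends only on its OD pair. Ties and zero values are allowed. Running times count arithmetic operations and comparisons at unit cost.

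▶ **Definition 1** (Revenue-passenger model [6]). *A* tariff *is a pair $(f,p)\in\mathbb R_{\ge0}^2$ of a base amount and a price per kilometer. It* attracts *the groups in*
$$A(f,p):=\{i\in[n]: f+p\,l_i\le w_i\},$$
*and it* meets *group $i$ if $f+p\,l_i=w_i$. The two objectives to be maximized are*
$$\mathsf{rev}(f,p):=\sum_{i\in A(f,p)}t_i\,(f+p\,l_i)\qquad\text{and}\qquad \mathsf{pass}(f,p):=\sum_{i\in A(f,p)}t_i .$$
*In* D-RPM *all tariffs are feasible. In* F-RPM *only the* flat *tariffs, those with $p=0$, are feasible.*

▶ **Definition 2** (Dominance). *A tariff* weakly dominates *another if it is at least as good in both objectives, and* dominates *it if it is also better in one of them. A feasible tariff that no feasible tariff dominates is* efficient*, and its objective vector is a* non-dominated point*. These points form the* Pareto front*. A set $C$ of feasible tariffs is a* dominating set *if every feasible tariff is weakly dominated by a member of $C$.*

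A finite dominating set $C$ determines the Pareto front. Indeed, an efficient tariff has the same objective vector as any member of $C$ that weakly dominates it. Moreover, a member of $C$ that is not efficient is, by transitivity, dominated by another member of $C$. Hence the front consists exactly of the componentwise maximal objective vectors of $C$.

These vectors are extracted by the usual *filter* in time $\mathcal O(|C|\log|C|)$: sort the vectors $(\mathsf{pass},\mathsf{rev})$ in decreasing lexicographic order, and keep those whose revenue exceeds all earlier revenues.

## 3 Flat Tariffs

The flat case shows the idea of charging as much as the current passengers allow. The argument is essentially that of [6].

▶ **Proposition 3** ([6, Theorem 7]). *The Pareto front of* F-RPM *can be computed in time $\mathcal O(n\log n)$.*

**Proof.** If a flat tariff attracts a set $A\neq\emptyset$, then raising its price to $\min_{i\in A}w_i$ loses neither passengers nor revenue. If it attracts nobody, every tariff weakly dominates it. So $\{(w_i,0):i\in[n]\}$ is a dominating set. After sorting the $w_i$, partial sums of the $t_i$ give all its objective vectors, and we apply the filter. ◀

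## 4 Distance Tariffs

We now carry out the same step for all prices per kilometer at once.

▶ **Definition 4** (Candidate). *A tariff $(f,p)$ is a* candidate *if*

- *(a) $p=0$ and it meets some group, or*
- *(b) $f=0$ and it meets some group $i$ with $l_i>0$, or*
- *(c) it meets two groups $i,j$ with $l_i\ne l_j$.*

▶ **Theorem 5.** *For every tariff $(f_0,p_0)$, some candidate attracts all groups in $A(f_0,p_0)$ and has revenue at least $\mathsf{rev}(f_0,p_0)$. In particular, the candidates form a dominating set for* D-RPM.

**Proof.** Let $A:=A(f_0,p_0)$. If $A=\emptyset$, take the candidate $(w_1,0)$. Otherwise, define
$$F(p):=\min_{i\in A}\,(w_i-p\,l_i)\qquad\text{and}\qquad R(p):=\sum_{i\in A}t_i\,\bigl(F(p)+p\,l_i\bigr),$$
and let $I:=\{p\ge0:F(p)\ge0\}$. For $p\in I$, the tariff $(F(p),p)$ attracts all of $A$ and meets each group attaining the minimum. Its revenue is at least $R(p)$, since any further passengers pay non-negative fares.

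The set $I$ is the interval $[0,\bar p]$, where $\bar p:=\min\{w_i/l_i:i\in A,\ l_i>0\}$. The finitely many breakpoints of $F$ cut it into segments on which $R$ is affine. So $R$ attains its maximum over $I$ at a point $p^*$ that is $0$, $\bar p$ or a breakpoint of $F$. (If $l_i=0$ for all $i\in A$, then $I=[0,\infty)$ and $R$ is constant, and we take $p^*=0$.) In each case, $(F(p^*),p^*)$ is a candidate:

- At $0$, it is of type (a).
- At $\bar p$, the minimum equals $0$ and is attained by a group with $l_i>0$, which gives type (b).
- At a breakpoint, the minimum is attained by two lines with different slopes $-l_i\neq-l_j$, which gives type (c).

Finally, $0\le f_0\le F(p_0)$ by the definition of $A$. Hence $p_0\in I$ and
$$\mathsf{rev}(f_0,p_0)\le R(p_0)\le R(p^*)\le\mathsf{rev}(F(p^*),p^*).\qquad ◀$$

▶ **Corollary 6** ([6, Theorem 11 and Corollary 12]). *Every non-dominated point of* D-RPM *is attained by an efficient tariff that meets two groups of different OD pairs, or meets one group and has $p=0$, or meets one group and has $f=0$. There are at most $2n+\binom n2$ non-dominated points.*

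**Proof.** A candidate that weakly dominates an efficient tariff has the same objective vector, so it is efficient itself. Groups with different distances belong to different OD pairs. A candidate of type (a) or (b) is determined by its type and one group, and a candidate of type (c) is determined by two groups. ◀

---

**Algorithm 1** Enumeration of the candidates, following [6].

**Input:** $(t_i,w_i,l_i)$ for $i\in[n]$
**Output:** The Pareto front of D-RPM

1. Set $C\leftarrow\{(w_i,0):i\in[n]\}\cup\{(0,w_i/l_i):i\in[n],\ l_i>0\}$.
2. For all $i,j\in[n]$ with $l_i<l_j$, set $p\leftarrow\frac{w_j-w_i}{l_j-l_i}$ and $f\leftarrow w_i-p\,l_i$. If $f>0$ and $p>0$, add $(f,p)$ to $C$.
3. Compute $\mathsf{rev}$ and $\mathsf{pass}$ for every tariff in $C$.
4. Filter the objective vectors and return the result.

---

▶ **Theorem 7** ([6, Theorem 13]). *Algorithm 1 returns the Pareto front of* D-RPM *in time $\mathcal O(n^3)$.*

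**Proof.** A candidate of type (c) with $p=0$ or $f=0$ is also of type (a) or (b), respectively. So steps 1 and 2 list exactly the candidates. They form a dominating set by Theorem 5, and hence step 4 returns the Pareto front. Each of the $\mathcal O(n^2)$ candidates is evaluated in time $\mathcal O(n)$, and the filter takes time $\mathcal O(n^2\log n)$. ◀

▶ **Remark 8.** The version in [6, Algorithm 2] first discards the flat candidates that are dominated by other flat candidates. What remains is still a dominating set, so the proof covers that version as well.

## 5 Worst-Case Bounds

**Running Time.** Only step 3 takes cubic time, and it can be accelerated by standard sorting and partial sums. For revenue-maximizing two-part tariffs, a comparable improvement over a cubic algorithm was obtained in [2].

▶ **Proposition 9.** *Algorithm 1 can be implemented in time $\mathcal O(n^2\log n)$.*

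**Proof.** Every candidate is generated together with a group $i$ that it meets. A tariff $(f,p)$ meeting $i$ attracts $j$ if and only if $p\,(l_j-l_i)\le w_j-w_i$. For $l_j=l_i$, this condition does not depend on $p$. Otherwise, put $s_{ij}:=(w_j-w_i)/(l_j-l_i)$. The condition then reads $p\le s_{ij}$ if $l_j>l_i$, and $p\ge s_{ij}$ if $l_j<l_i$.

For each $i$, sort the groups with $l_j>l_i$ and those with $l_j<l_i$ separately by $s_{ij}$, and store the partial sums of $t_j$ and $t_jl_j$ along both lists. Also store these two sums over the groups with $l_j=l_i$ and $w_j\ge w_i$. This takes time $\mathcal O(n^2\log n)$ in total.

For each candidate, two binary searches now give $T:=\sum_{j\in A(f,p)}t_j$ and $L:=\sum_{j\in A(f,p)}t_jl_j$. We thus obtain $\mathsf{pass}(f,p)=T$ and $\mathsf{rev}(f,p)=fT+pL$ in time $\mathcal O(\log n)$. ◀

**Size of the Pareto Front.** The bound in Corollary 6 has the right order. The following instance is a shifted variant of the equal-revenue examples familiar from pricing theory.

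▶ **Proposition 10.** *For every $k\in\mathbb N_{\ge1}$, there is an instance of* D-RPM *with two OD pairs and $n=2k$ groups that has at least $k^2$ non-dominated points.*

**Proof.** The first OD pair has distance $1$ and $k$ groups of one person each, with willingness to pay $x_a:=2k/a-1$ for $a\in[k]$. The second has distance $\ell:=4k^2$ and $k$ groups of $k$ people each, with willingness to pay $y_b:=\ell/b-1$ for $b\in[k]$.

If a tariff attracts exactly $a\ge1$ groups of the first pair, their fare is at most $x_a$. This pair therefore contributes at most $a(x_a+1)=2k$ to $\mathsf{rev}+\mathsf{pass}$. Likewise, the second pair contributes at most $kb(y_b+1)=k\ell$. So every tariff satisfies $\mathsf{rev}+\mathsf{pass}\le2k+k\ell$, and any tariff attaining this bound is efficient.

For all $a,b\in[k]$ we have $1\le x_a<y_b<\ell$, so
$$(f,p):=\left(\frac{\ell x_a-y_b}{\ell-1},\ \frac{y_b-x_a}{\ell-1}\right)$$
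is a tariff. It charges $x_a$ to the first pair and $y_b$ to the second, so it attains the bound with $a+kb$ passengers. These $k^2$ passenger numbers are distinct. ◀

## 6 Discussion and Outlook

The three types of tariffs found in [6] are the three places where a piecewise affine function on an interval must be checked for its maximum. Since Theorem 5 retains every attracted group, the same candidates suffice if the number of passengers is replaced by any function of the attracted set that is non-decreasing under inclusion. One example is a passenger count that gives extra weight to low-income groups.

By Proposition 10, listing the Pareto front takes time $\Omega(n^2)$ in the worst case. We leave open whether the logarithmic factor in Proposition 9 can be removed.
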